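\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\reg}{reg}

\title{Fair Column Subset Selection without Group Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair column subset selection seeks a few columns of a data matrix from which each of several given groups of rows can be reconstructed almost as well as by its own best rank-$k$ approximation. We show that the groups need not be given: one set of columns can serve all of them at once. For every matrix, a deterministic polynomial-time algorithm selects at most $\lceil(1+\eps^{-1/2})^2k/\delta\rceil$ columns with the following property. For \emph{every} $k$-dimensional subspace $V$, some linear decoder reconstructs all but a $\delta$ fraction of the rows from these columns, each with squared error at most $1+\eps$ times its own squared distance to $V$. The number of columns is optimal up to an absolute constant for $\delta\le1/4$. For large $k$, the leading constant is optimal as $\eps,\delta\to0$. In terms of groups, $c$ columns reconstruct every subset of the $m$ rows with no more error than its own rank-$k$ PCA, after $\lceil4km/c\rceil$ of its members are set aside. Finally, we show that the freedom to decode each group differently is essential. With one linear decoder for everybody, the number of columns needed for fixed $\eps$ rises from $\Theta(k/\delta)$ to $\Theta(k/\delta^2)$.
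\end{abstract}

\section{Introduction}\label{sec:intro}
A low-dimensional summary of a dataset can be accurate on average and still be poor for part of the population. Samadi et al.~\cite{samadi} documented this for principal component analysis (PCA). Matakos, Ordozgoiti and Thejaswi~\cite{matakos} took up the question for \emph{column subset selection} (CSS), where the summary consists of actual features. In their model there are two known groups of rows. The groups share the selected columns, each fits its own linear reconstruction, and each is compared with its own best rank-$k$ approximation. They showed that $2k$ columns may be needed and left more groups as future work. They also pointed out that choosing columns group by group is ethically and legally problematic.

\emph{Consider the design of a gene panel from a large set of medical records.} The panel is fixed once. Over the following years it is used to study cohorts defined by sex, ancestry, age, diagnosis, and combinations of these. The designer does not know which cohorts will matter, and may not be allowed to see the attributes that define them. Any subset of the $m$ patients may turn out to be a group.

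Known guarantees say little about this situation. About $(1+1/\eps)k$ columns suffice to give one group a squared error within $1+\eps$ of its best rank-$k$ error~\cite{gs}. Taking a union over the groups multiplies this by their number, and there are $2^m$ candidates. Nor can small groups simply be promised the same treatment as large ones, because every disjoint group may need $k$ columns of its own. The most one can hope for is proportionality: a group that makes up a $\delta$ fraction of the population should do about as well as if it controlled a $\delta$ fraction of the columns.

We prove that this hope is justified, for all groups simultaneously and with no assumption on the data. Our contributions are the following.
\begin{itemize}
\item We give a deterministic polynomial-time algorithm that sees no labels and selects at most $\lceil(1+\eps^{-1/2})^2k/\delta\rceil$ columns. These columns compete with every $k$-dimensional subspace, row by row, within a factor $1+\eps$, on all but $\delta m$ rows (Theorem~\ref{thm:main}).
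\item We deduce guarantees for the relative group error of~\cite{matakos}. With $c$ columns, every subset of the rows has relative error at most $1$ once $\lceil4km/c\rceil$ members are set aside. For rows in general position, a rescaling of the rows removes the exceptions (Corollaries~\ref{cor:groups} and~\ref{cor:scaled}).
\item We prove that $\Omega((1+1/\eps)k/\delta)$ columns are necessary. For large $k$ and small $\delta$, the upper and lower bounds are asymptotically within a factor $2$ for every $\eps$, and this factor tends to $1$ as $\eps\to0$ or $\eps\to\infty$ (Theorem~\ref{thm:lower}). The hard instances consist of disjoint groups, and knowing their labels would not help.
\item We show that if the reconstruction must also ignore the groups, then $\Theta(k/\delta^2)$ columns are necessary and sufficient for fixed $\eps$ and small $\delta$ (Theorem~\ref{thm:shared}).
\end{itemize}

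The algorithm has two stages. It first rescales the rows until their ridge leverage scores are nearly equal. This gives each row its own unit of error, and in these units no low-dimensional subspace is close to many rows. It then selects columns that make the rescaled residual small in \emph{spectral} norm. A spectral bound survives both restriction to a subset of the rows and projection onto a subspace, so no union bound over groups is needed.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:scores} and~\ref{sec:pivot} develop the two stages and prove the main theorem. Section~\ref{sec:price} proves the lower bounds, Section~\ref{sec:shared} treats a single decoder, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}
{\bf Fair column subset selection.}
The closest work is that of Matakos et al.~\cite{matakos}. For two known groups they obtain relative error by collecting almost all of the leverage-score mass of both groups, which can take a constant fraction of all columns. Song, Vakilian, Woodruff and Zhou~\cite{song} allow a list of groups and give a bicriteria algorithm. Its benchmark is the best common solution, and its approximation factor grows with $k$. Lyu, Turcan and Wilder~\cite{lyu} study shared features with population-specific models in supervised learning. All of these take the groups as input. We know of no earlier relative-error guarantee for column selection that covers all subgroups at once.

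{\bf Fairness for unknown groups.}
Protection for unlabelled or exponentially many subgroups has been studied in supervised learning~\cite{hashimoto,kearns}. The idea that a coalition is entitled to resources in proportion to its size comes from the core in social choice, and was applied to clustering by Chen et al.~\cite{cflm}. Jiang, Munagala and Wang~\cite{jmw} prove that $32$-approximately stable committees exist for all monotone preferences. That theorem does not directly apply here. A single row can be fitted exactly from any one of its nonzero entries, so the difficulty lies in finding one decoder for a whole coalition.

{\bf Column subset selection.}
For one group, Guruswami and Sinop~\cite{gs} obtain the squared-error ratio $(c+1)/(c+1-k)$ with $c$ columns. Lower bounds of order $k/\eps$ are due to Deshpande and Vempala~\cite{dv} and Boutsidis et al.~\cite{bdm}. In active regression, $O(k/\eps)$ random coordinates suffice to fit a vector to one subspace that is known in advance~\cite{cp}. In our setting the vectors are known, and the subspace is chosen after the coordinates.

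{\bf Tools.}
Both stages of our algorithm adapt known ideas. Rescaling vectors to equalize their leverage scores underlies Tyler's estimator~\cite{tyler}, its regularized form~\cite{pcq}, and the Forster transform~\cite{forster}. Hardt and Moitra~\cite{hm} connect such rescalings to subspaces that contain many points. We use ridge leverage scores~\cite{am} and adjust one weight at a time, in the manner of Cohen et al.~\cite{clmmps}. The second stage is a barrier argument~\cite{bss} for restricted invertibility~\cite{mss}. It uses the link between that problem and spectral-norm CSS described by Cai, Xu and Xu~\cite{cxx}. We prove the versions that we need.

\section{Problem statement}\label{sec:problem}
Let $M\in\reals^{m\times n}$ have rows $a_1^\top,\dots,a_m^\top$, and write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, let $a_{i,S}$ be the restriction of $a_i$ to $S$, and let $C$ be the corresponding column submatrix of $M$. A \emph{group} is a set $A\subseteq[m]$. Following~\cite{matakos}, we also write $A$ for the row submatrix $M_A$, and $A_k$ for its best rank-$k$ approximation. The relative error of the group is
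\begin{equation}\label{eq:nloss}
\|A-C_AC_A^+A\|_F\,/\,\|A-A_k\|_F .
\end{equation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The orthogonal projection onto a subspace $V\subseteq\reals^n$ is $P_V$, and $x_+=\max\{x,0\}$. Running times refer to rational input; our existence statements hold for all real matrices.

{\bf Fairness.}
A group enters the denominator of~\eqref{eq:nloss} through its preferred subspace. To cover every group, we compete with every subspace.

\begin{definition}[Underserved rows and regret]
A \emph{decoder} for $S$ is a matrix $D\in\reals^{n\times|S|}$. Given $D$ and a subspace $V$, put
\[
\err_i=\|a_i-Da_{i,S}\|^2,\qquad d_i=\|a_i-P_Va_i\|^2 .
\]
Row $i$ is \emph{$\eps$-underserved} if $\err_i>(1+\eps)d_i$. Its \emph{regret} is $\reg_i=1-d_i/\err_i$ if $\err_i>d_i$, and $0$ otherwise.
\end{definition}

The regret is the fraction of a row's error that would disappear if the row were observed in full and projected onto $V$. A row is $\eps$-underserved exactly when its regret exceeds $\eps/(1+\eps)$.

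\begin{problem}[Label-free fair CSS]\label{prob:main}
Given $M$, an integer $k\ge1$, $\eps>0$ and $\delta\in(0,1)$, find a small set $S$ that is \emph{$(k,\eps,\delta)$-fair}: for every subspace $V$ of dimension at most $k$, some decoder leaves at most $\delta m$ rows $\eps$-underserved.
\end{problem}

If $S$ is fair, no coalition of more than $\delta m$ rows has a rank-$k$ model that beats every decoder for $S$ by more than a factor $1+\eps$ on all its members. Let $c^*(k,\eps,\delta)$ be the least $c$ such that every matrix has a $(k,\eps,\delta)$-fair set of at most $c$ columns. It is not clear from the definition that $c^*$ is finite.

{\bf Limitations.}
Exceptions cannot be avoided. Let the rows be the $c+k$ standard basis vectors of $\reals^{c+k}$, repeated equally often. Any $c$ columns miss $k$ of the coordinates. The $km/(c+k)$ rows on these coordinates lie in a $k$-dimensional subspace, and every decoder sends them to zero. This proves the following.

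\begin{observation}\label{obs:basis}
For every $\eps>0$ we have $c^*(k,\eps,\delta)\ge(1-\delta)k/\delta$.
\end{observation}

Restricting attention to large groups does not help. If we append $m$ zero rows and add them to the missed group, it becomes a majority of rank $k$, and it still has positive error.

Normalizing the rows and solving ordinary CSS is not enough either. Let half of the rows be split evenly between the normalizations of $(1,\pm\gamma,0,\dots,0)$, and spread the rest evenly over $c$ further basis vectors. For small $\gamma>0$, the best $c$ columns omit the second one. With $V$ the plane of the first two coordinates, a quarter of all rows are then underserved, however large $c$ and $\eps$ are. The right scale for a row depends on the other rows.

\section{Balanced leverage scores}\label{sec:scores}
In this section we find that scale.

\begin{definition}[Ridge leverage scores of the rows]
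For weights $w_1,\dots,w_m>0$, let
\[
L=\sum_{i=1}^m w_ia_ia_i^\top,\qquad Q=(I+L)^{-1},\qquad \tau_i=w_i\,a_i^\top Qa_i .
\]
\end{definition}

Note that $\sum_i\tau_i=\tr(QL)=\tr(I-Q)$. The scores give a lower bound on the distances to all subspaces at once.

\begin{lemma}\label{lem:far}
For all weights, all subspaces $V$ and all $B\subseteq[m]$,
\[
\sum_{i\in B}\tau_i\le\dim V+\sum_{i\in B}w_id_i .
\]
\end{lemma}
\begin{proof}
Let $k=\dim V$, and let $L_B=\sum_{i\in B}w_ia_ia_i^\top$ have eigenvalues $\mu_1\ge\dots\ge\mu_n$. Since $L_B\preceq L$, we have $Q\preceq(I+L_B)^{-1}$. Hence
\[
\sum_{i\in B}\tau_i=\tr(QL_B)\le\sum_j\frac{\mu_j}{1+\mu_j}\le k+\sum_{j>k}\mu_j .
\]
By the Eckart--Young theorem, $\sum_{j>k}\mu_j\le\tr((I-P_V)L_B)=\sum_{i\in B}w_id_i$.
\end{proof}

Fix a column budget $1\le c<n$ and a parameter $\theta\in(0,1)$. From now on,
\[
p=\frac{\theta c}{m},\qquad \lambda=\frac{\theta}{1-\theta}.
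\]
We would like every score to equal $p$. This is impossible if some subspace $V$ contains more than $(\dim V)/p$ rows, by Lemma~\ref{lem:far}. We therefore stop raising a weight once it reaches a very large value $w_{\max}$, specified in Appendix~\ref{app:heavy}. Rows that reach this value will be reconstructed exactly. The procedure is the first stage of Algorithm~\ref{alg:main}.

\begin{algorithm}[t]
\small
\caption{\textsc{LabelFreeSelect}}\label{alg:main}
\DontPrintSemicolon
\KwIn{$M$, a budget $c<n$, a parameter $\theta\in(0,1)$}
\KwOut{a set $S$ of $c$ columns and a decoder $Z$}
\tcp{first stage: balance the scores}
$w_i\gets p/(1+\|M\|_F^2)$ for all $i$\;
\While{some $i$ has $\tau_i<p$ and $w_i<w_{\max}$}{
  $w_i\gets(1+\frac1{2c})w_i$\;
}
\tcp{second stage: pivot}
$H\gets L+\frac{\theta}{4n}I$, \quad $G\gets\theta(c+\frac34)(I+H^{-1})$, \quad $T\gets[n]$\;
\For{$s=1,\dots,c$}{
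  $Y\gets(G_{TT}-sI)^{-1}$\;
  remove from $T$ an index $j$ that maximizes $(Y^2)_{jj}/Y_{jj}$\;
}
$S\gets[n]\setminus T$, \quad $Z_0\gets H_{[n],S}(H_{SS})^{-1}$\;
correct $Z_0$ to a decoder $Z$ that is exact on the heaviest rows (Lemma~\ref{lem:heavy})\;
\Return{$S,Z$}
\end{algorithm}

\begin{lemma}\label{lem:balance}
The first stage terminates. At its end $\sum_i\tau_i<\theta(c+\frac12)$, and every row has $\tau_i\ge p$ or $w_i\ge w_{\max}$.
\end{lemma}
\begin{proof}
Each weight can be raised only finitely often, and the last assertion is the stopping rule. We claim that $\tau_i<(1+\frac1{2c})p$ for all $i$ at all times. Initially $\tau_i\le w_i\|a_i\|^2<p$. Raising $w_i$ can only decrease $Q$ in the semidefinite order. So no other score increases, and $\tau_i$, which was below $p$, grows by a factor of at most $1+\frac1{2c}$. This proves the claim. Now sum over $i$.
\end{proof}

\section{Fair pivoting}\label{sec:pivot}
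The second stage rests on the following barrier argument.

\begin{lemma}\label{lem:pivot}
Let $G\succ0$ be an $n\times n$ matrix with $\tr G^{-1}<1$. Then the for-loop of Algorithm~\ref{alg:main} is well defined and ends with $G_{TT}\succ(c+1)I$.
\end{lemma}
\begin{proof}
We show that after $s$ steps the matrix $G_s=G_{TT}-sI$ is positive definite and has $\tr G_s^{-1}<1$. These two facts imply $G_s\succ I$, which for $s=c$ is the lemma. They hold for $s=0$.

Suppose they hold after $s-1$ steps. In step $s$ we have $Y=(G_{s-1}-I)^{-1}\succ0$. Its eigenvalues $y_l$ satisfy $\sum_ly_l/(1+y_l)=\tr G_{s-1}^{-1}<1$. By Cauchy--Schwarz,
\[
(\tr Y)^2\le\sum_l\frac{y_l}{1+y_l}\cdot\sum_ly_l(1+y_l)<\tr Y+\tr Y^2 .
\]
So the chosen index satisfies $(Y^2)_{jj}/Y_{jj}\ge\tr Y^2/\tr Y>\tr Y-1$. The matrix $G_s$ is $Y^{-1}$ with row and column $j$ deleted. It is therefore positive definite, and its inverse is the Schur complement of the entry $Y_{jj}$ in $Y$. Thus $\tr G_s^{-1}=\tr Y-(Y^2)_{jj}/Y_{jj}<1$.
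\end{proof}

The next proposition collects what we use about the algorithm. Write $e_i=a_i-Za_{i,S}$ for the residual of row $i$.

\begin{proposition}\label{prop:output}
Algorithm~\ref{alg:main} runs in polynomial time, and its output satisfies
\begin{enumerate}
\item[(i)] $\sum_iw_ie_ie_i^\top\preceq\lambda I$;
\item[(ii)] for every row, $\tau_i\ge p$ or $e_i=0$.
\end{enumerate}
\end{proposition}
\begin{proof}
The function $x\mapsto x/(1+x)$ is $1$-Lipschitz on $[0,\infty)$. So Lemma~\ref{lem:balance} gives
\[
\tr(I+H^{-1})^{-1}\le\tr(I-Q)+\theta/4<\theta(c+\tfrac34),
\]
that is, $\tr G^{-1}<1$. Put $\theta_0=\theta(c+\frac34)/(c+1)$ and $\lambda_0=\theta_0/(1-\theta_0)$. Lemma~\ref{lem:pivot} gives $I+(H^{-1})_{TT}\succ I/\theta_0$, and hence $(H^{-1})_{TT}\succ I/\lambda_0$.

Let $R$ be the matrix of the map $a\mapsto a-Z_0a_S$. Then
\[
RHR^\top=H-H_{[n],S}(H_{SS})^{-1}H_{S,[n]} .
\]
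This matrix vanishes outside $T\times T$, and on $T\times T$ it equals $((H^{-1})_{TT})^{-1}$. Therefore
\begin{equation}\label{eq:z0}
\sum_iw_i(Ra_i)(Ra_i)^\top=RLR^\top\preceq RHR^\top\preceq\lambda_0I .
\end{equation}
Thus $Z_0$ satisfies (i) with a little room, since $\lambda_0\le(1-\frac1{4c+4})\lambda$. Lemma~\ref{lem:heavy} in Appendix~\ref{app:heavy} uses this room to make the residual exactly zero on all rows with $w_i\ge w_{\max}$, while keeping (i). By Lemma~\ref{lem:balance}, this gives (ii). The running time is also checked in the appendix.
\end{proof}

We can now prove the main result. The decoder for a subspace $V$ applies $Z$ and then projects onto $V$.

\begin{theorem}\label{thm:main}
Given $M$, $c\ge1$ and $\theta\in(0,1)$, one can compute in deterministic polynomial time a set $S$ of at most $c$ columns and a decoder $Z$ with the following property. For every subspace $V$ and every $\eps>0$, the decoder $P_VZ$ satisfies
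\begin{align}
\frac1m\,\bigl|\{i:\text{row $i$ is $\eps$-underserved}\}\bigr|&\le\Bigl(\frac1\theta+\frac1{(1-\theta)\eps}\Bigr)\frac{\dim V}{c},\label{eq:count}\\
\frac1m\sum_{i=1}^m\reg_i&\le\frac1{\theta(1-\theta)}\cdot\frac{\dim V}{c}.\label{eq:regret}
\end{align}
In particular,
\[
c^*(k,\eps,\delta)\le\Bigl\lceil\bigl(1+\eps^{-1/2}\bigr)^2\,\frac k\delta\Bigr\rceil,
\]
and a fair set of at most this size can be found in deterministic polynomial time.
\end{theorem}
\begin{proof}
If $c\ge n$, take all columns and $Z=I$. Otherwise run Algorithm~\ref{alg:main}. Fix $V$ and write $k=\dim V$. The residual of row $i$ splits into orthogonal parts:
\[
a_i-P_VZa_{i,S}=(I-P_V)a_i+P_Ve_i .
\]
Put $x_i=\|P_Ve_i\|^2$. By Proposition~\ref{prop:output}(i),
\begin{equation}\label{eq:excess}
\err_i=d_i+x_i,\qquad\sum_iw_ix_i=\tr\Bigl(P_V\sum_iw_ie_ie_i^\top\Bigr)\le k\lambda .
\end{equation}
By Proposition~\ref{prop:output}(ii), every row with $x_i>0$ has $\tau_i\ge p$.

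Let $B$ be the set of $\eps$-underserved rows. These are the rows with $x_i>\eps d_i$. Lemma~\ref{lem:far} and~\eqref{eq:excess} give
\[
p|B|\le\sum_{i\in B}\tau_i\le k+\sum_{i\in B}w_id_i\le k+\frac{k\lambda}{\eps}.
\]
Dividing by $pm=\theta c$ proves~\eqref{eq:count}.

For~\eqref{eq:regret}, only rows with $x_i>0$ matter. For such a row put $y_i=w_ix_i/p$ and $z_i=w_id_i/p$, so that $\reg_i=y_i/(y_i+z_i)$. This is at most $y_i$ if $y_i+z_i\ge1$, and at most $1-z_i$ otherwise. So $\reg_i\le y_i+(1-z_i)_+$. By~\eqref{eq:excess}, $\sum y_i\le k\lambda/p$. Lemma~\ref{lem:far}, applied to the rows with $x_i>0$ and $z_i<1$, gives $\sum(1-z_i)_+\le k/p$. The total regret is thus at most $k(1+\lambda)/p$, which is~\eqref{eq:regret}.

Finally, at $\theta=\sqrt\eps/(1+\sqrt\eps)$ the bracket in~\eqref{eq:count} equals $(1+\eps^{-1/2})^2$.\footnote{A rational $\theta$ also works. With $b=c\delta/k$, the bracket is at most $b$ exactly when $-b\theta^2+(b+1-1/\eps)\theta-1\ge0$. This concave quadratic is nonnegative at the stated $\theta$ and negative at $0$ and $1$. So its vertex $(b+1-1/\eps)/(2b)$ lies in $(0,1)$ and satisfies the inequality.}
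\end{proof}

{\bf Guarantees for groups.}
With $\theta=\frac12$ the algorithm depends only on $M$ and $c$, and the average regret against any $V$ is at most $4\dim V/c$. This controls the objective~\eqref{eq:nloss} for all groups and all ranks.

\begin{corollary}\label{cor:groups}
Let $S$ be the set of Theorem~\ref{thm:main} for $\theta=\frac12$. For every $k$ and every group $A\subseteq[m]$, there is $A'\subseteq A$ with $|A\setminus A'|\le\lceil4km/c\rceil$ and
\[
\|A'-C_{A'}C_{A'}^+A'\|_F\le\|A-A_k\|_F .
\]
\end{corollary}
\begin{proof}
Let $t=\lceil4km/c\rceil$; we may assume $|A|>t$. Let $V$ be the row space of $A_k$, and use the decoder $P_VZ$. Obtain $A'$ by removing the $t$ rows of $A$ with the largest errors. The regrets lie in $[0,1]$ and sum to at most $t$, so
\[
\sum_{i\in A}(\err_i-d_i)\le\sum_{i\in A}\reg_i\err_i\le\sum_{i\in A\setminus A'}\err_i .
\]
Hence $\sum_{i\in A'}\err_i\le\sum_{i\in A}d_i=\|A-A_k\|_F^2$. The least-squares decoder of $A'$ does at least as well.
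\end{proof}

The example before Observation~\ref{obs:basis} shows that $km/(c+k)$ rows may have to be removed to get any finite ratio. If we may instead normalize the records, and they are in general position, then nobody has to be removed.

\begin{corollary}\label{cor:scaled}
Suppose that $m>c$, that every $c+1$ rows of $M$ are linearly independent, and that $\alpha\in(0,1]$ satisfies $\alpha c>k$. Run Algorithm~\ref{alg:main} with $\theta=\sqrt{k/(\alpha c)}$, and multiply row $i$ by $\sqrt{w_i}$. In the rescaled matrix, every group $A$ of at least $\alpha m$ rows satisfies
\[
\|A-C_AC_A^+A\|_F^2\le\Bigl(1+\frac{k}{(\sqrt{\alpha c}-\sqrt k)^2}\Bigr)\|A-A_k\|_F^2 .
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:heavy}(c), all rows have $\tau_i\ge p$. Let $V$ be the row space of $A_k$, for the rescaled group $A$. By Lemma~\ref{lem:far},
\[
\|A-A_k\|_F^2=\sum_{i\in A}w_id_i\ge\theta\alpha c-k=\sqrt k\,(\sqrt{\alpha c}-\sqrt k).
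\]
By~\eqref{eq:excess}, the squared error of $P_VZ$ on the rescaled group exceeds $\|A-A_k\|_F^2$ by at most $k\lambda=k\sqrt k/(\sqrt{\alpha c}-\sqrt k)$. Divide the second bound by the first.
\end{proof}

For $\alpha c\gg k$ this factor is $1+(1+o(1))k/(\alpha c)$. To first order, it is the factor that~\cite{gs} guarantees to a group that picks $\alpha c$ columns for itself.

{\bf One pivot order.}
The fair QR heuristics of~\cite{matakos} produce an ordering of the columns, which can be cut off at any length. We can do the same with a guarantee. List the sets of Theorem~\ref{thm:main} for $\theta=\frac12$ and budgets $1,2,4,\dots$, skipping repeated columns. The first $c$ columns contain the set for some budget larger than $c/4$. So for every $c$ and every $V$, they admit a decoder with average regret at most $16\dim V/c$.

\section{Price of fairness}\label{sec:price}
We now show that Theorem~\ref{thm:main} uses nearly the least possible number of columns. For comparison, note that $(1+\eps^{-1/2})^2\le2(1+1/\eps)$, and that the ratio of $(1+\eps^{-1/2})^2$ to $1+1/\eps$ tends to $1$ as $\eps\to0$ or $\eps\to\infty$.

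\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For all $k\ge1$, $\eps>0$ and $\delta\le\frac14$, we have $c^*(k,\eps,\delta)\ge\frac1{12}(1+1/\eps)k/\delta$.
\item[(b)] For all $\eps>0$ and $\delta\in(0,1)$,
\[
\liminf_{k\to\infty}\frac{c^*(k,\eps,\delta)}{k}\ge\Bigl(1+\frac1\eps\Bigr)\Bigl(\Bigl\lceil\frac1\delta\Bigr\rceil-1\Bigr).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to give a distribution of rows and a number $\delta'>\delta$ such that, for every small $S$, there is a subspace $V$ of dimension at most $k$ against which every decoder underserves a random row with probability at least $\delta'$. Indeed, the underserved rows form the positivity set of a quadratic form on $\reals^n$, and these sets have finite VC dimension. Their empirical frequencies therefore converge uniformly~\cite{vc}, so a large sample is a matrix with no small fair set.

Both distributions are built from Gaussian blocks. A block has $N$ columns and is specified by a matrix $X$ with $N$ rows and a number $\rho>0$. Its random row is $a=X\xi+\nu$, where $\xi\sim\mathcal N(0,I/\rho)$ and $\nu\sim\mathcal N(0,I_N)$ are independent. If $V$ contains the range of $X$, the squared distance from $a$ to $V$ is at most $\|\nu\|^2$.

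Let $S$ and $T$ be the selected and unselected columns of the block, and let $X_S,X_T$ be the corresponding rows of $X$. Given $a_S$, the vector $a_T$ is Gaussian with covariance
\[
\Sigma=I+X_T\Psi X_T^\top,\qquad\Psi=(\rho I+X_S^\top X_S)^{-1}.
\]
Anderson's inequality~\cite{anderson} says that among balls of a given radius, the one centred at the mean has the largest Gaussian measure. So, with $\zeta\sim\mathcal N(0,\Sigma)$, every decoder and every $t$ satisfy
\begin{equation}\label{eq:anderson}
\Pr[a\text{ is $\eps$-underserved}]\ge\Pr[\|\zeta\|^2>t]-\Pr[(1+\eps)\|\nu\|^2>t].
\end{equation}
To combine blocks, we place them on disjoint sets of columns, pick one uniformly at random, and set the other entries of the row to zero.

{\bf Part (a).}
We use a Gaussian version of the examples of~\cite{dv,bdm}. Let $X$ be the all-ones column, let $\rho=0.01/\eps$, and suppose that the block has $s\le0.4/\eps$ selected columns. As $N\to\infty$, we have $\|\nu\|^2/N\to1$, and $\|\zeta\|^2/N$ converges in distribution to $1+z^2/(\rho+s)$ with $z$ standard normal. Take $t=(1+1.02\eps)N$. Since $1.02\eps(\rho+s)<0.42$ and $\Pr[z^2>0.42]>0.51$, the right side of~\eqref{eq:anderson} is at least $0.51$ for large $N$.

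Use $h=\lfloor k/(2\delta)\rfloor$ blocks, so that $h-k+1\ge k/(4\delta)$. If at most $k/(10\eps\delta)$ columns are selected, each of the $k$ blocks with the fewest selected columns has at most $0.4/\eps$ of them. Let $V$ be spanned by the all-ones vectors of these blocks. A row is underserved with probability at least $0.51k/h\ge1.02\delta$. Hence $c^*>k/(10\eps\delta)$. Observation~\ref{obs:basis} gives $c^*\ge3k/(4\delta)$. Together these yield $(1+1/\eps)k/\delta\le(\frac43+10)c^*$, which proves (a).

{\bf Part (b).}
Fix $1<\beta<1+1/\eps$, and let $s=\lfloor\beta k\rfloor$ and $N=k^3$. Draw $X\in\reals^{N\times k}$ with independent standard normal entries. For a fixed $S$ of size $s$, the Marchenko--Pastur theorem~\cite{mp} says that the eigenvalue distribution of $X_S^\top X_S/k$ converges to a law $\pi$ on $[(\sqrt\beta-1)^2,(\sqrt\beta+1)^2]$. This law has $\int x^{-1}d\pi=1/(\beta-1)>\eps$. Choose $\mu,\gamma>0$ with $\int(x+\mu)^{-1}d\pi\ge\eps+4\gamma$, and set $\rho=\mu k$. Then $\mathbb E\tr\Psi\ge\eps+3\gamma$ for large $k$.

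We make this bound hold for all $S$ at once, by concentration as in~\cite{gz}. We have $\tr\Psi=\sum_{j=1}^k(\mu k+\sigma_j(X_S)^2)^{-1}$. Each term is $(\mu k)^{-3/2}$-Lipschitz in $\sigma_j$, and the vector of singular values is $1$-Lipschitz in the Frobenius norm. So $\tr\Psi$ is a $(\mu^{-3/2}/k)$-Lipschitz function of $X_S$. Gaussian concentration gives
\[
\Pr[\tr\Psi<\eps+2\gamma]\le\exp(-\gamma^2\mu^3k^2/2).
\]
There are only $\exp(O(k\log k))$ sets of size $s$. So with probability $1-o(1)$, all of them have $\tr\Psi\ge\eps+2\gamma$. With probability $1-o(1)$ we also have $\|X^\top X-NI\|=o(N)$, and all entries of $X$ are $O(\sqrt{\log k})$. Fix an $X$ with these properties.

Uniformly in $S$, we have $\|X_S\|_F^2=O(k^2\log k)=o(N)$, and so $\|X_T^\top X_T-NI\|=o(N)$. It follows that
\[
\tr\Sigma\ge(1+\eps+2\gamma-o(1))N,\qquad\|\Sigma\|\le1+\frac{2N}{\mu k}=o(N).
\]
The variance of $\|\zeta\|^2$ is at most $2\|\Sigma\|\tr\Sigma$. By Chebyshev's inequality, the right side of~\eqref{eq:anderson} is $1-o(1)$ at $t=(1+\eps+\gamma)N$. The resulting bound also holds for fewer than $s$ columns, since a decoder may ignore columns.

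Use $g=\lceil1/\delta\rceil-1$ such blocks. If at most $\beta gk$ columns are selected, some block has at most $s$ of them. Let $V$ be the range of $X$ in that block. A row is underserved with probability at least $(1-o(1))/g$, and $1/g>\delta$. So $c^*>\beta gk$ for large $k$. Let $\beta$ tend to $1+1/\eps$.
\end{proof}

\section{One decoder for all groups}\label{sec:shared}
As in~\cite{matakos}, we have so far let each group fit its own decoder. We now ask what happens if the decoder may not depend on $V$. The fraction of underserved rows then grows from order $k/c$ to order $\sqrt{k/c}$.

\begin{theorem}\label{thm:shared}
Let $1\le k\le c$.
\begin{enumerate}
\item[(a)] For every $M$, one can compute in deterministic polynomial time at most $c$ columns and one decoder whose average regret is at most $6\sqrt{k/c}$ against every subspace of dimension at most $k$. In particular, at most a $6(1+1/\eps)\sqrt{k/c}$ fraction of the rows is $\eps$-underserved.
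\item[(b)] For every $\eps>0$ there is a matrix with the following property. For every set of at most $c$ columns and every decoder, some subspace of dimension at most $k$ leaves at least a $\sqrt{k/c}\,/\,(2304(1+\eps))$ fraction of the rows $\eps$-underserved.
\end{enumerate}
\end{theorem}
\begin{proof}
{\bf Part (a).}
We may assume $c<n$. Run Algorithm~\ref{alg:main} with a rational $\theta$ between $0.3\sqrt{k/c}$ and $\frac13\sqrt{k/c}$. Let $U$ be the span of the rows with $\tau_i<p$. By Lemma~\ref{lem:heavy}(b) we have $L\succeq P_U$, so $\dim U\le2\tr(I-Q)$. Let the columns of $W$ be a basis of $U$, and define
\[
\widehat Q=Q-QW(W^\top QW)^{-1}W^\top Q,\qquad K=I-\widehat Q,
\]
with $\widehat Q=Q$ if $U=\{0\}$. Then $0\preceq\widehat Q\preceq Q\preceq I$, and $\widehat Q$ vanishes on $U$. The difference $Q-\widehat Q$ has rank $\dim U$ and norm at most $1$. By Lemma~\ref{lem:balance},
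\[
\tr K\le3\tr(I-Q)\le\tfrac92\theta c .
\]

The decoder is $KZ$. The residual of row $i$ is $\widehat Qa_i+Ke_i$, which is zero if $\tau_i<p$. For the other rows, work in an eigenbasis of $K$. Each coordinate of the residual is then a convex combination of the coordinates of $a_i$ and $e_i$. By convexity of the square,
\[
w_i\err_i\le w_ia_i^\top\widehat Qa_i+w_ie_i^\top Ke_i\le\tau_i+v_i,\qquad\text{where }v_i=w_ie_i^\top Ke_i .
\]
Since $\tau_i\ge p$, it follows that
\[
\reg_i\le\frac{(\tau_i+v_i-w_id_i)_+}{\tau_i+v_i}\le\frac{(\tau_i-w_id_i)_++v_i}{p}.
\]
Lemma~\ref{lem:far} gives $\sum_i(\tau_i-w_id_i)_+\le k$, and Proposition~\ref{prop:output}(i) gives $\sum_iv_i\le\lambda\tr K$. The average regret is therefore at most $k/(\theta c)+\frac92\lambda$. As $\lambda\le\frac32\theta$, this is at most $(\frac{10}3+\frac94)\sqrt{k/c}\le6\sqrt{k/c}$.

{\bf Part (b).}
The idea is that a decoder which serves many small groups must amplify its input, and this harms rows with sparse noise. Let
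\[
b=\lfloor\sqrt{1+\eps}\rfloor+2,\qquad h=\lceil2\sqrt{kc}\rceil .
\]
Then $(b-1)^2>1+\eps$, $b^2\le9(1+\eps)$ and $2k\le h\le2c$. Let $J\ge1$ be the integer with $h/(8c)<2^{-J}\le h/(4c)$. There are $h$ blocks of $N=b^24^J$ columns each, so $n=hN$.

With probability $\frac12$, a row is the indicator vector of a uniformly random block. For $j=0,\dots,J$, with probability $2^{-j-2}$ it is a \emph{level-$j$ vector}, which has independent random signs on a uniformly random set of $4^j$ columns and zeros elsewhere. Otherwise the row is zero. This distribution has finite support and rational probabilities, so it is the row distribution of a matrix.

Fix $S$ and a decoder $D$ with columns $D_l$, $l\in S$. Suppose first that $k$ of the indicator vectors are not reproduced exactly. Taking $V$ to be their span leaves a fraction of at least $k/(2h)\ge\frac16\sqrt{k/c}$ underserved.

Otherwise at least $h/2$ indicator vectors are reproduced. Put $u_l=\min\{1,\|D_l\|/\sqrt N\}$. By the triangle inequality, the $u_l$ in a reproduced block sum to at least $1$. So $\sum_{l\in S}u_l\ge h/2$. Let $n_j$ be the number of $l\in S$ with $u_l\ge2^{j-J}$. Every $u\in[0,1]$ satisfies $u\le2^{-J}+\sum_{j=0}^J2^{j-J}\mathbf 1[u\ge2^{j-J}]$. Summing over $S$ and using $c2^{-J}\le h/4$ gives
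\begin{equation}\label{eq:dyadic}
\sum_{j=0}^J2^jn_j\ge2^Jh/4 .
\end{equation}

Take $V=\{0\}$. A level-$j$ vector $a$ has norm $2^j$. Its support contains one of the $n_j$ columns just counted with probability at least $1-(1-n_j/n)^{4^j}\ge\frac12\min\{1,4^jn_j/n\}$. Such a column $l$ has $\|D_l\|\ge b2^j$. Whatever the other signs are, at least one of the two signs at $l$ gives $\|Da_S\|\ge b2^j$. In that case $\|a-Da_S\|^2\ge(b-1)^2\|a\|^2$, and the row is underserved. By~\eqref{eq:dyadic}, the underserved fraction is at least
\[
\frac1{16}\sum_{j=0}^J\min\Bigl\{2^{-j},\frac{2^jn_j}{n}\Bigr\}
\ge\frac1{16}\min\Bigl\{2^{-J},\sum_{j=0}^J\frac{2^jn_j}{n}\Bigr\}
\ge\frac{2^{-J}}{64b^2}\ge\frac{\sqrt{k/c}}{256b^2}.
\]
The bound $b^2\le9(1+\eps)$ completes the proof.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Fair column selection does not need group labels. For $\delta\le\frac14$, a set of $\Theta((1+1/\eps)k/\delta)$ columns is necessary and sufficient to compete with every rank-$k$ model on all but a $\delta$ fraction of the individuals, and such a set can be found in polynomial time. Information about the groups matters at the reconstruction step, where a single linear decoder costs another factor $1/\delta$.

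Several questions remain. We have not determined the leading constant for intermediate $\eps$, and we do not know whether the bound $4k/c$ on the average regret can be lowered to $k/c$. For a single decoder, our two bounds differ in their dependence on $\eps$. Our guarantees concern the rows of the given matrix, and it would be useful to know how few sampled rows suffice to protect unseen individuals. Finally, we have neither optimized the running time nor evaluated the algorithm on data.

\appendix
\section{Heavy rows and running time}\label{app:heavy}
Choose $\Delta\ge\max\{1,\|M\|_F^2\}$ so that every nonzero singular value of every submatrix of $M$ is at least $\Delta^{-1/2}$. Such a number exists because there are finitely many submatrices. Put
\[
\Gamma=(8c+8)^2\Delta^2(1+\lambda),\qquad w_{\max}=\Gamma^{m+1}.
\]

\begin{lemma}\label{lem:heavy}
Let $w$, $S$ and $Z_0$ be as computed by Algorithm~\ref{alg:main}.
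\begin{enumerate}
\item[(a)] One can compute a decoder $Z$ whose residuals satisfy $\sum_iw_ie_ie_i^\top\preceq\lambda I$, and $e_i=0$ whenever $w_i\ge w_{\max}$.
\item[(b)] If $U$ is the span of the rows with $\tau_i<p$, then $L\succeq P_U$.
\item[(c)] If $m>c$ and every $c+1$ rows are linearly independent, then $\tau_i\ge p$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
One of the $m+1$ intervals $[\Gamma^j,\Gamma^{j+1})$, $0\le j\le m$, contains no weight. Fix such a $j$, and let $F=\{i:w_i\ge\Gamma^{j+1}\}$. Then $F$ contains every row with $w_i\ge w_{\max}$, and all rows outside $F$ have $w_i<\Gamma^j$.

(a) If $F$ is empty, take $Z=Z_0$. Otherwise let $E=M-CZ_0^\top$ and $\Omega=\mathrm{diag}(\sqrt{w_i})$. By~\eqref{eq:z0}, $\|\Omega E\|^2\le\lambda_0$. Hence
\[
\|E_F\|^2\le\lambda_0\Gamma^{-j-1}<1/\Delta .
\]
The matrix $M_F-E_F=C_FZ_0^\top$ has rank at most $\rank C_F$. If $M_F$ had larger rank than $C_F$, it would have a nonzero singular value below $\Delta^{-1/2}$. So $M_F$ and $C_F$ have the same column space, and this space contains the columns of $E_F$. Define
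\[
Z^\top=Z_0^\top+C_F^+E_F .
\]
Then $C_FZ^\top=M_F$, so the residuals in $F$ vanish. Also $\|Z-Z_0\|^2\le\Delta\lambda_0\Gamma^{-j-1}$. The rows of $\Omega C$ outside $F$ form a matrix of squared norm at most $\Gamma^j\Delta$. With $x=1/(4c+4)$, the triangle inequality gives
\[
\|\Omega(M-CZ^\top)\|^2\le\lambda_0\bigl(1+\Delta/\sqrt\Gamma\bigr)^2\le\lambda(1-x)(1+x/2)^2\le\lambda .
\]

(b) By Lemma~\ref{lem:balance}, these rows have $w_i\ge w_{\max}\ge\Delta$. By the choice of $\Delta$, the sum of $a_ia_i^\top$ over them is at least $P_U/\Delta$.

(c) Rows outside $F$ have $\tau_i\ge p$ by Lemma~\ref{lem:balance}. By the proof of (a), $\rank M_F\le c$. So $|F|\le c$, and the rows in $F$ are independent. For $i\in F$, there is thus a unit vector $u$ orthogonal to the other rows in $F$ with $\langle u,a_i\rangle^2\ge1/\Delta$. Put $y=w_i\langle u,a_i\rangle^2\ge\Gamma^{j+1}/\Delta$. By Cauchy--Schwarz,
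\[
\tau_i\ge\frac{y}{u^\top(I+L)u}\ge\frac{y}{y+2\Gamma^j\Delta}\ge\frac1{1+2\Delta^2/\Gamma}\ge\frac c{c+1}>p .\qedhere
\]
\end{proof}

{\bf Running time.}
Let the input be rational, and clear denominators so that $M$ is integral. The product of the nonzero squared singular values of an integer matrix is a positive integer, by the Cauchy--Binet formula. For a submatrix of $M$, each factor is at most $\|M\|_F^2$. So we may take $\Delta=(1+\|M\|_F^2)^n$, and $\log w_{\max}$ is polynomial in the input length.

Let $w_0$ be the initial weight. Each weight is raised $O(c\log(2+w_{\max}/w_0))$ times, and always has the form $w_0(1+\frac1{2c})^s$. So there are polynomially many updates, and the weights have polynomial bit length. Every matrix used by the algorithm is obtained from $M$, $\theta$, the weights and the current index sets by a bounded number of sums, products, inverses and pseudoinverses. Hence the algorithm runs in polynomial time in exact rational arithmetic.

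\end{document}
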